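\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\title{Generalizing Weighted Path Orders to Partial Algebras}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Equational logic and rewriting}
\keywords{Termination, weighted path orders, semantic path orders, usable rules}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\seq}[2][n]{{#2_1},\dots,{#2_{#1}}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\spo}{\mathsf{spo}}
\newcommand{\wpo}{\mathsf{wpo}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\lo}{\mathsf{lo}}
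\newcommand{\hi}{\mathsf{hi}}
\newcommand{\geA}{\geqslant_\cA^\succ}
\newcommand{\gtA}{>_\cA^\succ}
\newcommand{\geW}{\geqslant_\wpo^\succ}
\newcommand{\gtW}{>_\wpo^\succ}

\begin{document}
\maketitle

\begin{abstract}
We extend weighted path orders to algebras that interpret only part of the
signature, the remaining subterms being weighed by the path order under
construction. With this extension we turn a dependency pair proof for a finite
rewrite system into a single monotonic semantic path order that orients the system
and is decidable in polynomial time. The proof may use $\m{tcap}$-estimated
dependency graphs, the subterm criterion, polynomial-time reduction pairs, and
symbol-based usable rules for weighted path orders over matrix or nonnegative
max/plus algebras. For exact dependency graphs the corresponding statement is false.
\end{abstract}

\section{Introduction}

Termination of a term rewrite system (TRS) can be established by one reduction
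order or by a sequence of steps in the dependency pair
framework~\cite{AG00,GTSF06}. The second kind of proof is more flexible, while the
first also provides a way to compare arbitrary terms, as needed in completion.
\emph{Weighted path orders} (WPOs)~\cite{YKS15} serve in both. Saito and
Hirokawa~\cite{SH23a,SH23b} proved that a WPO over a simple algebra is a
\emph{monotonic semantic path order} (MSPO)~\cite{BFR00}, and derived generalized
WPOs (GWPOs), whose algebras need not be simple. They conjectured that GWPOs with
partial statuses capture the dependency pair method based on WPOs. Their recent
work~\cite{SH26a,SH26b} extends the simulation to orders built from two reduction
triples, and also develops these orders as reduction pairs.

Connections between dependency pairs and semantic path orders have long been
known~\cite{BFR00,B03,D13}; see also~\cite{SH24} for semantic labeling. However, an
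algebra that supplies a reduction triple has to orient \emph{every} rule weakly. In
a dependency pair proof it only has to orient the \emph{usable}
rules~\cite{U04,HM04,GTSF06}. The standard justification of this refinement
transforms a term by collecting its reducts, and so gives no efficient comparison.
The same holds for the completeness theorem of~\cite{BFR00}, which obtains an MSPO
for any terminating TRS from the rewrite relation itself.

This paper extends the simulation from a single WPO to whole dependency pair proofs.
We allow a reduction triple to refer to the semantic path order that it induces. An
algebra may then leave symbols uninterpreted, and the rules of those symbols impose
no condition on it. Our main result (\cref{thm:main}) concerns proofs for finite TRSs
that combine, in any number and order,
\begin{itemize}
\item the dependency graph estimated by $\m{tcap}$, and the subterm criterion,
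\item reduction pairs that are decidable in polynomial time and orient all rules, and
\item WPOs with partial statuses over matrix or nonnegative max/plus algebras that
orient only the (symbol-based) usable rules.
\end{itemize}
Every such proof yields one MSPO that orients the TRS and is decidable in polynomial
time. To our knowledge, no such result was known for usable rules. It gives the
conjectured simulation, for these proofs, by a wider class of constructions than
that of~\cite{SH23a}. Some widening is necessary: over primitive recursive algebras
on $\bN$, adding a partial status to the argument comparison of GWPOs does not
suffice. Over those algebras our orders also handle a TRS that has no dependency
pair proof of the above form with WPOs as its reduction pairs.

Two ingredients have clear ancestors. Passing a path order to its own parameters
goes back to Kamin and L\'evy~\cite{KL80}, and underlies general path
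orders~\cite{DH95,G96} and Ferreira's recursion scheme~\cite{F97}. Treating
uninterpreted subterms as ordered variables of a polynomial is the idea of the
recursive path and polynomial ordering~\cite{BBRR13}, which uses one fixed split of
the signature. Here each proof step has its own split and its own WPO. Related aims
are pursued by incremental path orders~\cite{FGR05} and by predictive
labeling~\cite{HM06}.

\Cref{sec:wpo} fixes the proofs to be simulated. \Cref{sec:layer} introduces
self-referential reduction triples, called layers, and \cref{sec:partial} builds
layers from WPOs over partial algebras. The simulation is proved in
\cref{sec:simulation}, and its scope is examined in \cref{sec:power}. Open questions
are collected in \cref{sec:future}.

\section{Weighted Path Orders and Dependency Pairs}
\label{sec:wpo}

Let $\cT$ be the set of terms over a finite signature $\cF$ and variables $\cV$. We
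write $|t|$ for the size of $t$, and $s \rhd t$ if $t$ is a proper subterm of $s$. A
relation is \emph{stable} if it is closed under substitutions, and has the
\emph{subterm property} if it contains $\rhd$. Each $f \in \cF$ has a marked copy
$f^\sharp \in \cF^\sharp$, and $t^\sharp$ results from marking the root of $t$. In a
rule $\ell \to r$ the term $\ell$ is not a variable and contains all variables of $r$.

An \emph{order pair} $({\geqslant},{>})$ consists of a quasi-order and a strict order
with ${\geqslant}\cdot{>}\cdot{\geqslant} \subseteq {>}$. It is well-founded if $>$
is. Its \emph{lexicographic extension} has
$(\seq[m]{a}) \geqslant^\lex (\seq{b})$ if $n = 0$, or if $m,n > 0$ and either
$a_1 > b_1$, or $a_1 \geqslant b_1$ and the tails are related by $\geqslant^\lex$.
The relation $>^\lex$ is defined likewise, with base case $m > n = 0$. A single
strict order $>$ is extended as the pair $({=},{>})$. The \emph{lexicographic
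combination} of two order pairs is
\[
\bigl({>_1} \cup ({\geqslant_1} \cap {\geqslant_2}),\;
      {>_1} \cup ({\geqslant_1} \cap {>_2})\bigr).
\]
Both constructions give order pairs and preserve well-foundedness, the first on
lists of bounded length. A \emph{reduction pair} is a stable well-founded order pair
on terms whose quasi-order is closed under contexts.

Our algebras $\cA$ interpret each $f \in \cF \cup \cF^\sharp$ by a weakly monotone
function $f_\cA$ on $\bN^d$, for some $d \geqslant 1$. Here $\geqslant$ is
componentwise, and $a > b$ means that $a \geqslant b$ with strict inequality in the
first entry. The relations $s \geqslant_\cA t$ and $s >_\cA t$ compare the values
$[\alpha]_\cA(s)$ and $[\alpha]_\cA(t)$ under all assignments $\alpha$. We call $\cA$
\begin{itemize}
\item \emph{max-polynomial} if every entry of every $f_\cA$ is built from entries of
the arguments and natural numbers by addition, multiplication and $\max$;
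\item a \emph{matrix algebra} if all these entries are affine with natural
coefficients; and
\item \emph{nonnegative max/plus} if $d = 1$ and every $f_\cA$ has the form
$\max(\{c_0\} \cup \{c_i + x_i \mid i \in I\})$ for a set $I$ of argument positions
and natural numbers $c_i$.
\end{itemize}
Linear interpretations are the matrix algebras with $d = 1$.

A \emph{partial status} $\pi$ assigns to each symbol $f$ a list $\pi(f)$ of distinct
argument positions. For $s = f(\seq[m]{s})$ the corresponding list of arguments is
denoted by $\pi(s)$. A \emph{precedence} is a quasi-order $\succsim_\m{p}$ on symbols,
with strict part $\succ_\m{p}$.

\begin{definition}[\textnormal{\cite{YKS15}}]
\label{def:wpo}
Let $\cA$, $\succsim_\m{p}$ and $\pi$ be such that $f_\cA(\seq{a}) \geqslant a_i$
whenever $i \in \pi(f)$. Then $s \geqslant_\wpo t$ if
\begin{enumerate}
\item $s >_\cA t$, or
\item $s \geqslant_\cA t$ and
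\begin{enumerate}[a.]
\item $s = f(\seq[m]{s})$ and $s_i \geqslant_\wpo t$ for some $i \in \pi(f)$, or
\item $s = f(\seq[m]{s})$, $t = g(\seq{t})$, $s >_\wpo t_j$ for all $j \in \pi(g)$,
and either $f \succ_\m{p} g$, or $f \succsim_\m{p} g$ and
$\pi(s) \geqslant_\wpo^\lex \pi(t)$, or
\item $s = t \in \cV$.
\end{enumerate}
\end{enumerate}
The relation $>_\wpo$ is defined simultaneously by cases 1, 2a and 2b, with
$>_\wpo^\lex$ in 2b.
\end{definition}

\begin{theorem}[\textnormal{\cite{YKS15}}]
The WPO $({\geqslant_\wpo},{>_\wpo})$ is a reduction pair.
\end{theorem}

Let $\cR$ be a finite TRS. The roots of its left-hand sides are \emph{defined}
symbols. The set $\m{DP}(\cR)$ consists of the \emph{dependency pairs}
$\ell^\sharp \to t^\sharp$ such that $\ell \to r \in \cR$, $r \unrhd t$, the root of
$t$ is defined, and $\ell \rhd t$ does not hold. The function $\m{tcap}$~\cite{GTS05}
maps a variable to a fresh variable. It maps $f(\seq{t})$ to
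$p = f(\m{tcap}(t_1),\dots,\m{tcap}(t_n))$ if $p$ unifies with no left-hand side of
$\cR$, and to a fresh variable otherwise. There is an \emph{edge} from
$s^\sharp \to t^\sharp$ to $u^\sharp \to v^\sharp$ if $\m{tcap}(t^\sharp)$ unifies
with $u^\sharp$.

Given a WPO, a position $i$ of $f$ is \emph{regarded} if $f_\cA$ depends on its
$i$-th argument. All positions in $\pi(f)$ are regarded, since the carrier is
unbounded. For $\cG \subseteq \cF$ a term is \emph{$\cG$-pure} if it is a variable,
or its root is in $\cG \cup \cF^\sharp$ and its regarded arguments are $\cG$-pure.
Let $\cR_\cG$ consist of the rules whose left-hand sides have their root in $\cG$.

\begin{definition}
\label{def:proof}
\emph{DP proofs} of sets $\cP \subseteq \m{DP}(\cR)$ are defined inductively. The
empty set has a DP proof. A nonempty set $\cP$ has one in each of the following cases.
\begin{description}
\item[(G)] $\cP$ is partitioned into $\seq[k]{\cP}$, edges from $\cP_i$ to $\cP_j$
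exist only if $i \geqslant j$, and every $\cP_i$ that contains an edge has a DP proof.
\item[(S)] A projection $\nu$ selects one argument position for each root symbol in
$\cP$, all $u \to v \in \cP$ satisfy $\nu(u) \unrhd \nu(v)$, and the set of those with
$\nu(u) = \nu(v)$ has a DP proof.
\item[(R)] A reduction pair satisfies $\cR \subseteq {\geqslant}$ and
$\cP \subseteq {\geqslant} \cup {>}$, and $\cP \setminus {>}$ has a DP proof.
\item[(U)] A WPO over a max-polynomial algebra and a set $\cG \subseteq \cF$ satisfy
$\cR_\cG \cup \cP \subseteq {\geqslant_\wpo}$, all right-hand sides of
$\cR_\cG \cup \cP$ are $\cG$-pure, and $\cP \setminus {>_\wpo}$ has a DP proof.
\end{description}
A DP proof \emph{for $\cR$} is one of $\m{DP}(\cR)$. It is \emph{tractable} if its
reduction pairs in (R) are decidable in polynomial time and its algebras in (U) are
matrix or nonnegative max/plus algebras.
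\end{definition}

Step (G) covers the decomposition into strongly connected components, and (S) is the
subterm criterion~\cite{HM04}. For the least $\cG$ satisfying the purity condition in
(U), the set $\cR_\cG$ consists of the usable rules with respect to the regarded
positions~\cite{GTSF06}.

\begin{example}
\label{ex:one}
Let $\cR_0$ be the TRS for the Ackermann function:
\begin{gather*}
\m{a}(\m{0},y) \to \m{s}(y) \qquad
\m{a}(\m{s}(x),\m{0}) \to \m{a}(x,\m{s}(\m{0})) \qquad
\m{a}(\m{s}(x),\m{s}(y)) \to \m{a}(x,\m{a}(\m{s}(x),y))
\end{gather*}
Let $\cR_1$ extend it by
\[
\m{g}(\m{s}(\m{s}(x)),y) \to \m{g}(x,\m{s}(y)) \qquad
\m{g}(x,\m{s}(\m{s}(y))) \to \m{g}(\m{s}(x),y)
\]
Step (G) separates the pairs for $\m{a}$ from those for $\m{g}$. Two steps (S) remove
the former. Step (U) removes the latter, with $\cG = \{\m{s}\}$, empty statuses,
$\m{s}_\cA(x) = x+1$ and $\m{g}^\sharp_\cA(x,y) = x+y$. We shall see that no primitive
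recursive interpretation of $\m{a}$ makes this algebra orient $\cR_0$ weakly.
\end{example}

\section{Layered Path Orders}
\label{sec:layer}

We use the lexicographic semantic path order of~\cite{SH23a}, at first without
assuming stability.

\begin{definition}
\label{def:spo}
Let $({\sqsupseteq},{\sqsupset})$ be an order pair on $\cT \setminus \cV$. Its
\emph{semantic path order} (SPO) has $s >_\spo t$ if $s = f(\seq[m]{s})$ and
\begin{enumerate}
\item $s_i = t$ or $s_i >_\spo t$ for some $i$, or
\item $t = g(\seq{t})$, $s >_\spo t_j$ for all $j$, and either (a) $s \sqsupset t$,
or (b) $s \sqsupseteq t$ and $(\seq[m]{s}) >_\spo^\lex (\seq{t})$.
\end{enumerate}
Suppose that the pair is stable and well-founded, that $\gtrsim$ is a stable
quasi-order closed under contexts, and that $u \gtrsim v$ implies
$f(\dots,u,\dots) \sqsupseteq f(\dots,v,\dots)$. Then
$({\gtrsim},{\sqsupseteq},{\sqsupset})$ is a \emph{reduction triple}, and
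${\gtrsim} \cap {>_\spo}$ is its \emph{MSPO}.
\end{definition}

The next lemma is proved by the usual arguments. We include them because its
assumptions are weaker than usual. A term is \emph{terminating} for an order if it
starts no infinite descending sequence.

\begin{lemma}
\label{lem:spo}
The SPO of any order pair is a strict order with the subterm property. It is
well-founded if $\sqsupset$ is well-founded on the set $M$ of non-variable terms
whose arguments are terminating for $>_\spo$.
\end{lemma}

\begin{proof}
Write $>$ for $>_\spo$ and $\geqslant$ for its reflexive closure. The subterm property
follows from case~1. We show that $s > t > u$ implies $s > u$ by induction on
$|s|+|t|+|u|$. If $s > t$ holds by case~1, then $s_i \geqslant t > u$, so $s_i > u$
and $s > u$. If it holds by case~2 and $t > u$ holds by case~1, then
$s > t_j \geqslant u$. If both hold by case~2, then $s > t > u_k$ gives $s > u_k$ for
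all arguments $u_k$ of $u$. The conditions (a) and (b) compose by the order pair laws
and the induction hypothesis for the arguments. Next, $s > s$ implies
$s_i \geqslant s > s_i$, or $s \sqsupset s$, or $s_i > s_i$. So irreflexivity follows
by induction on $s$.

The relation ``(a) or (b)'' is well-founded on $M$. By induction along it we show
that every $s \in M$ is terminating. For this we prove that $s > t$ implies
termination of $t$, by an inner induction on $t$. In case~1 we have
$s_i \geqslant t$. In case~2 the inner hypothesis gives $t \in M$, and the outer one
applies. As variables are minimal, all terms are terminating by structural induction.
\end{proof}

Let $\m{Sub}(s,t)$ be the set of proper subterms of $s$ or of $t$. A substitution
$\sigma$ \emph{preserves} $\succ$ on a set $X$ if $u \succ v$ implies
$u\sigma \succ v\sigma$ for all $u,v \in X$. The reflexive closure of $\succ$ is
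written $\succeq$.

\begin{definition}
\label{def:layer}
A \emph{layer} assigns to every strict order $\succ$ on $\cT$ a quasi-order $\gtrsim$
on $\cT$ and an order pair $({\sqsupseteq},{\sqsupset})$ on $\cT \setminus \cV$ such that:
\begin{description}
\item[(L1)] The truth of $s \sqsupseteq t$ and of $s \sqsupset t$ depends only on the
restriction of $\succ$ to $\m{Sub}(s,t)$.
\item[(L2)] If $\succ$ is well-founded, then so is $\sqsupset$.
\end{description}
Whenever $\succ$ has the subterm property, we further require:
\begin{description}
\item[(L3)] If $\sigma$ preserves $\succ$ on $\m{Sub}(s,t)$, then $s \sqsupseteq t$
implies $s\sigma \sqsupseteq t\sigma$, and $s \sqsupset t$ implies
$s\sigma \sqsupset t\sigma$. If $\succ$ is stable, then so is $\gtrsim$.
\item[(L4)] If $u \gtrsim v$, $s = f(\dots,u,\dots)$ and $t = f(\dots,v,\dots)$, the
other arguments being the same, then $s \sqsupseteq t$, and $s \succ t$ implies
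$s \gtrsim t$.
\end{description}
The layer is \emph{tractable} if its three relations can be decided on $s,t$ in
polynomial time, given the table of $\succ$ on the subterms of $s$ and $t$.
\end{definition}

Note that (L4) asks for closure of $\gtrsim$ under a context only after $s \succ t$
is known. This is what permits uninterpreted symbols.

\begin{theorem}
\label{thm:layer}
For every layer $L$ there is a unique strict order $\succ_L$ that equals the SPO of
the order pair assigned to $\succ_L$. Let $\gtrsim$ be the quasi-order assigned to
$\succ_L$. The \emph{layered path order} ${>_L} = {\gtrsim} \cap {\succ_L}$ is an MSPO
and a reduction order. If $L$ is tractable, then $>_L$ is decidable in polynomial time.
\end{theorem}

\begin{proof}
Let $\Phi({\succ})$ be the SPO of the pair assigned to $\succ$. By \cref{lem:spo},
$\Phi$ maps strict orders to strict orders. If two orders agree on the terms of size
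at most $n$, then by (L1) their images agree on the terms of size at most $n+1$.
Hence the orders $\Phi^m(\emptyset)$ with $m \geqslant n$ agree on the terms of size at
most $n$. Their limit is a strict order and the unique fixed point of $\Phi$. We
write it as $\succ$. Being an SPO, it has the subterm property.

\emph{Stability.} We show that $s \succ t$ implies $s\sigma \succ t\sigma$ by
lexicographic induction on $(\max\{|s|,|t|\},|s|+|t|)$. The induction hypothesis covers
all recursive comparisons in \cref{def:spo}. It also shows that $\sigma$ preserves
$\succ$ on $\m{Sub}(s,t)$. So by (L3) the same case applies to $s\sigma$ and $t\sigma$.

\emph{Well-foundedness.} The restriction $\succ'$ of $\succ$ to terminating terms is
well-founded. By (L2), so is the order $\sqsupset'$ assigned to it. All proper subterms
of terms in $M$ are terminating, so $\sqsupset$ and $\sqsupset'$ agree on $M$ by (L1).
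Thus \cref{lem:spo} applies.

\emph{Contexts.} Let $u >_L v$, and let $s,t$ be as in (L4). Then $s \sqsupseteq t$.
Moreover $s$ is above every argument of $t$, by the subterm property and $u \succ v$.
Case~2(b) gives $s \succ t$, and now (L4) gives $s \gtrsim t$.

By (L2) and (L3) it follows that $>_L$ is a reduction order and that
$({\gtrsim} \cap {\succeq},{\sqsupseteq},{\sqsupset})$ is a reduction triple. Its MSPO
is $>_L$.

\emph{Complexity.} To compare $s$ and $t$, tabulate $\succ$ on the quadratically many
pairs $u,v$ of their subterms, in the order of the induction above. By (L1), the layer
may be queried on $u,v$ with the restriction of $\succ$ to $\m{Sub}(u,v)$, which is
already known. So each entry takes polynomial time. The complete table then lets us
decide $s \gtrsim t$.
\end{proof}

\begin{lemma}
\label{lem:basic}
The following are layers.
\begin{enumerate}
\item Any reduction triple, taken independently of $\succ$. It is tractable if its
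relations are decidable in polynomial time.
\item For a partial status $\pi$, the quasi-order $\succeq$ together with the
comparison of $\pi(s)$ and $\pi(t)$ by the lexicographic extension of
$({=},{\succ})$. It is tractable.
\item For layers $L_1$ and $L_2$, the quasi-order ${\gtrsim_1} \cap {\gtrsim_2}$ together
with the lexicographic combination of their order pairs. This layer $L_1 ; L_2$ is
tractable if $L_1$ and $L_2$ are.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is the definition of reduction triples. In the second, the lists
consist of proper subterms and have bounded length, which gives (L1)--(L3). Replacing
an argument $u$ by $v$ with $u \succeq v$ leaves the list unchanged or decreases it,
which gives (L4). In the third, each condition follows from the same condition for
$L_1$ and $L_2$.
\end{proof}

We shall use three familiar triples. The \emph{trivial} one has universal quasi-orders
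and an empty strict order. A precedence gives a triple that compares root symbols and
has universal $\gtrsim$. A reduction pair gives one with ${\gtrsim} = {\geqslant}$ that
compares $s^\sharp$ with $t^\sharp$. If $L$ is a reduction triple, then $>_L$ is its
MSPO. Hence the GWPOs of~\cite{SH23a} are layered path orders without self-reference.
So are the monotonic GWPOs of~\cite{SH26a}, by Theorem~6 there.

\section{Weighted Path Orders over Partial Algebras}
\label{sec:partial}

Fix a WPO $W$ with a max-polynomial algebra $\cA$, a set $\cG \subseteq \cF$, and a strict
order $\succ$ on $\cT$. Terms in this section may have a marked root. The symbols in
$\cG \cup \cF^\sharp$ are called \emph{interpreted}. An \emph{alien} is a term whose root
is in $\cF \setminus \cG$, and an \emph{atom} is an alien or a variable. Let $\At(t)$ be
the set of atoms at outermost positions of $t$. Given values $\alpha(v) \in \bN^d$ for
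these atoms, we evaluate $t$ by
\[
[\alpha](t) =
\begin{cases}
\alpha(t) & \text{if $t$ is an atom,} \\
f_\cA([\alpha](t_1),\dots,[\alpha](t_n)) & \text{if $t = f(\seq{t})$ with $f$ interpreted.}
\end{cases}
\]
The idea is to make every alien much heavier than the atoms below it. For a finite set
$X$ of atoms put $X_u = \{v \in X \mid u \succ v\}$. Let $\|\alpha\|_X$ be the largest
entry of the vectors $\alpha(v)$ with $v \in X$, or $0$ if $X$ is empty.

\begin{definition}
Let $h \colon \bN \to \bN$ be strictly increasing. An assignment
$\alpha \colon X \to \bN^d$ is \emph{$h$-steep} if for every alien $u \in X$ we have
$\alpha(u) = (n_u,\dots,n_u)$ with $n_u \geqslant h(\|\alpha\|_{X_u})$. A property holds
\emph{eventually} on $X$ if, for some $h$, it holds for all $h$-steep assignments. We
write $s \geA t$ if $[\alpha](s) \geqslant [\alpha](t)$ holds eventually on
$\At(s) \cup \At(t)$, and define $s \gtA t$ in the same way from $>$.
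\end{definition}

Steep assignments exist for every $h$: choose the values in $\succ$-increasing order.
Finitely many eventual properties hold eventually together, by taking the maximum of
their functions $h$. The choice of $X$ is immaterial.

\begin{lemma}
\label{lem:extend}
Let $X \subseteq Y$ be finite sets of atoms. A property that depends only on the values
on $X$ holds eventually on $X$ if and only if it holds eventually on $Y$.
\end{lemma}

\begin{proof}
Restrictions of $h$-steep assignments are $h$-steep, which gives one direction. For the
other we may assume $Y = X \uplus \{y\}$. It suffices to extend each $(h \circ h)$-steep
$\alpha$ on $X$ to an $h$-steep assignment on $Y$. Give $y$ the zero vector if it is a
variable, and put $n_y = h(\|\alpha\|_{X_y})$ otherwise. Only the conditions for aliens
$u \succ y$ are affected. For them $X_y \subseteq X_u$, so
$\|\alpha\|_{Y_u} \leqslant h(\|\alpha\|_{X_u})$ and thus
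$n_u \geqslant h(\|\alpha\|_{Y_u})$.
\end{proof}

Consequently any finite number of comparisons can be made on a common set of atoms. So
$({\geA},{\gtA})$ is an order pair with ${\gtA} \subseteq {\geA}$. For interpreted $f$,
the relation $\geA$ is closed under application of $f$, and $f(\seq{s}) \geA s_i$ for
$i \in \pi(f)$.

\begin{lemma}
\label{lem:algebra}
If $\succ$ is well-founded, then so is $\gtA$. If $\succ$ has the subterm property, then:
\begin{enumerate}
\item For an alien $u$, $u \succ t$ implies $u \gtA t$.
\item If $\sigma$ preserves $\succ$ on $\At(s) \cup \At(t)$, then $s \geA t$ implies
$s\sigma \geA t\sigma$, and likewise for $\gtA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\succ$ be well-founded, and extend it to a well-order on the aliens. Monomials in
the indeterminates $n_u$ are finite multisets of aliens, and polynomials with natural
coefficients are finite multisets of monomials. Taking the multiset extension twice thus
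well-orders these polynomials. When all variables are given the zero vector, the first
entry of $[\alpha](t)$ is the maximum of finitely many such polynomials, because addition
and multiplication distribute over $\max$ on $\bN$. Fix such a representation for each
$t$, and let $p_t$ be its greatest polynomial in the well-order.

Suppose that $s \gtA t$ is witnessed by $h$. Choose the numbers $n_u$ for the aliens in
$\At(s) \cup \At(t)$ in increasing well-order, each sufficiently large with respect to the
earlier ones. The resulting assignment is $h$-steep. Moreover, the values of the finitely
many polynomials for $s$ and $t$ are ordered as the polynomials themselves. Indeed, if $p$
is greater than $q$, then the greatest monomial of $p-q$ has a positive coefficient.
Viewing $p-q$ as a polynomial in its greatest indeterminate, we see that its value is
positive by induction on the number of indeterminates. Hence $p_s$ is greater than $p_t$,
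and $\gtA$ is well-founded.

For claim~1, the subterm property gives $u \succ v$ for all $v \in \At(t)$. Choose $h(n)$
greater than all entries of $[\alpha](t)$ for all $\alpha$ with
$\|\alpha\|_{\At(t)} \leqslant n$.

For claim~2, let $h$ witness the comparison on $X = \At(s) \cup \At(t)$, and put
$Y = \bigcup_{v \in X} \At(v\sigma)$. Take a strictly increasing $k$ such that all entries
of $[\beta](v\sigma)$ are at most $k(\|\beta\|_{\At(v\sigma)})$, for all $\beta$ and
$v \in X$. Given an $(h \circ k)$-steep $\beta$ on $Y$, define
$\alpha(v) = [\beta](v\sigma)$. If $u \in X$ is an alien, then $u\sigma$ is an alien in $Y$.
For $v \in X_u$ we have $u\sigma \succ v\sigma$, so $\At(v\sigma) \subseteq Y_{u\sigma}$.
Therefore $\|\alpha\|_{X_u} \leqslant k(\|\beta\|_{Y_{u\sigma}})$, and $\alpha$ is $h$-steep.
The claim follows from $[\alpha](s) = [\beta](s\sigma)$ and $[\alpha](t) = [\beta](t\sigma)$.
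\end{proof}

In the two main classes of algebras the quantification over $h$ can be eliminated.

\begin{lemma}
\label{lem:decide}
For matrix and nonnegative max/plus algebras, $s \geA t$ and $s \gtA t$ are decidable in
polynomial time from the table of $\succ$ on $\At(s) \cup \At(t)$.
\end{lemma}

\begin{proof}
In an $h$-steep assignment we can \emph{pump} an atom $v$. That is, we raise an entry of
$\alpha(v)$ arbitrarily (all entries if $v$ is an alien), and restore steepness by raising
the aliens $u \succ v$. By transitivity no other value has to change. Below, $\varepsilon$
is $1$ for the first entry of a strict comparison, and $0$ otherwise.

For a matrix algebra, an entry of $[\alpha](s) - [\alpha](t)$, decreased by $\varepsilon$,
is an affine form in the numbers $n_u$ and the entries of the variables. Its integer
coefficients are computable in polynomial time. Let $c$ be its constant term, and call an
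alien \emph{positive} if its coefficient is. The form is eventually nonnegative if and only if
\begin{enumerate}[(i)]
\item every atom with a negative coefficient is $\succ$-below a positive alien, and
\item $c \geqslant 0$ or there is a positive alien.
\end{enumerate}
For sufficiency take $h(n) = K(n+1)$, where $K$ exceeds the sum of the absolute values of
all coefficients and of $c$. Then each positive alien outweighs $c$ together with all
negative summands below it. If (i) fails for $v$, pumping $v$ makes the form negative. If
(ii) fails, the form is negative when all variables are zero.

For a nonnegative max/plus algebra we compute in polynomial time a representation
\[
[\alpha](t) = \max\bigl(\{c(t)\} \cup \{c_v(t) + \alpha(v) \mid v \in D(t)\}\bigr),
\]
where $D(t) \subseteq \At(t)$ and $c(t)$ is the value when all atoms are zero. Now
$[\alpha](s) \geqslant [\alpha](t) + \varepsilon$ holds eventually if and only if
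\begin{enumerate}[(i)]
\item every $v \in D(t)$ is $\succ$-below an alien in $D(s)$, or satisfies $v \in D(s)$ and
$c_v(s) \geqslant c_v(t) + \varepsilon$, and
\item $c(s) \geqslant c(t) + \varepsilon$ or $D(s)$ contains an alien.
\end{enumerate}
For sufficiency take $h(n) = n + c(t) + 1$. Necessity follows as before, by pumping $v$ for
(i) and setting the variables to zero for (ii).
\end{proof}

\begin{definition}
The pair $({\geW},{\gtW})$ is obtained from \cref{def:wpo} by using $({\geA},{\gtA})$,
restricting cases 2a and 2b to interpreted $f$ and $g$, and allowing all atoms in case 2c.
We define $L(W,\cG)$ by
\[
s \gtrsim t \iff s \geW t, \qquad
s \sqsupseteq t \iff s^\sharp \geW t^\sharp, \qquad
s \sqsupset t \iff s^\sharp \gtW t^\sharp.
\]
\end{definition}

\begin{proposition}
\label{prop:wpolayer}
$L(W,\cG)$ is a layer. It is tractable if $\cA$ is a matrix or nonnegative max/plus algebra.
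\end{proposition}

\begin{proof}
Write $({\geqslant},{>})$ for $({\geW},{\gtW})$. By definition
${>} \subseteq {\geqslant} \subseteq {\geA}$. The recursion never enters an atom, so
comparing $s$ with $t$ uses $\succ$ only on $\At(s) \cup \At(t)$. As $\At(s^\sharp)$ consists
of proper subterms of $s$, we obtain (L1).

The order properties are shown as for ordinary WPOs. Reflexivity of $\geqslant$ follows by
structural induction: for $i \in \pi(f)$, case 2a turns $s_i \geqslant s_i$ into
$f(\seq{s}) > s_i$, and then 2b applies. Next, $s \geqslant t \geqslant u$ implies
$s \geqslant u$, and $s > u$ if one of the two steps is strict. We use induction on
$|s|+|t|+|u|$ and note that $s \geA u$. If a step uses case~1, then $s \gtA u$. A step by 2c is
an equality. If the first step uses 2a, then $s_i \geqslant u$ and so $s > u$. If the steps use
2b and 2a in this order, then $s > t_j \geqslant u$ gives $s > u$. If both use 2b, then
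$s \geqslant t > u_k$ gives $s > u_k$ for all $u_k$ in $\pi(u)$. The comparisons of roots
compose, and so do those of the lists, by the induction hypothesis.

For (L2) let $\succ$ be well-founded. For this argument give atoms the empty list
$\pi(\cdot)$ and a new least precedence. Let $N$ be the set of terms $s$ such that all members
of $\pi(s)$ are terminating for $>$. On $N$, combine lexicographically $({\geA},{\gtA})$, the
precedence, and the lexicographic comparison of the lists $\pi(s)$. The result is well-founded
by \cref{lem:algebra}. By induction along it, and an inner induction on $t$, we show that
$s \in N$ and $s > t$ imply termination of $t$. In case 2a we have $s_i \geqslant t$ with $s_i$
terminating. In cases 1 and 2b we have $s > t_j$ for all $t_j$ in $\pi(t)$, in case~1 because
$s \gtA t \geA t_j$. So $t \in N$, and the outer hypothesis applies. By structural induction all
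terms are terminating. Irreflexivity of $>$ for arbitrary $\succ$ follows too, because the
restriction of $\succ$ to the finite set $\At(s)$ is well-founded.

Condition (L3) follows by induction on the derivation of a comparison, from
\cref{lem:algebra}(2) and, in case 2c, reflexivity. For (L4) let $u \geqslant v$,
$s = f(\dots,u,\dots)$ and $t = f(\dots,v,\dots)$. If $f$ is interpreted, then $s \geA t$, case
2a gives $s > t_j$ for $j \in \pi(f)$, and case 2b gives $s \geqslant t$. This covers all marked
symbols. If $f$ is not interpreted, then $s$ is an alien, and $s \succ t$ implies $s \gtA t$ by
\cref{lem:algebra}(1).

Tractability follows from \cref{lem:decide} by tabulating $\geqslant$ and $>$ on pairs of subterms.
\end{proof}

The next lemma links the new relations with the original WPO. It places no restriction on the
left-hand side.

\begin{lemma}
\label{lem:transfer}
Let $\succ$ have the subterm property and let $t$ be $\cG$-pure. Then $s \geqslant_\wpo t$ implies
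$s \geW t$, and $s >_\wpo t$ implies $s \gtW t$.
\end{lemma}

\begin{proof}
Let $X$ consist of all atoms occurring anywhere in $s$ or $t$. For $\alpha$ on $X$ let $\alpha_0$
be its restriction to the variables. Every alien $u \in X$ is $\succ$-above its variables, so
eventually $\alpha(u) > [\alpha_0]_\cA(u)$. By weak monotonicity, eventually
$[\alpha](s) \geqslant [\alpha_0]_\cA(s)$. Purity gives $[\alpha](t) = [\alpha_0]_\cA(t)$. Hence
$s \geqslant_\cA t$ implies $s \geA t$, and $s >_\cA t$ implies $s \gtA t$. If $s$ is an alien,
already $s \geqslant_\cA t$ implies $s \gtA t$.

Now use induction on the derivation of the WPO comparison. If $s$ is an alien, case~1 applies by
the last observation. Otherwise the case used in the derivation applies again. Indeed, in 2b the
root of $t$ is interpreted, and the right-hand sides of all recursive comparisons are $t$ or
members of $\pi(t)$, which are $\cG$-pure.
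\end{proof}

\begin{example}[continued from \cref{ex:one}]
\label{ex:two}
Let $\cR_2$ extend $\cR_1$ by the rule
\[
\m{g}(\m{a}(\m{s}(x),y),z) \to \m{g}(\m{a}(x,y),z)
\]
Let $P$ be the layer of a precedence with $\m{a},\m{g} \succ_\m{p} \m{s}$. Let $W$ be the WPO of
\cref{ex:one}, with all remaining symbols interpreted as $0$, and put $L = P ; L(W,\{\m{s}\})$. Two
terms with root $\m{a}$ are equivalent in both layers, so $\succ_L$ orients $\cR_0$ as a
lexicographic path order does. The first two rules for $\m{g}$ are oriented using
$x+y+2 > x+y+1$. For the new rule, the aliens $u = \m{a}(\m{s}(x),y)$ and $v = \m{a}(x,y)$ satisfy
$u \succ_L v$. So eventually $n_u + z > n_v + z$, which gives $\m{g}(u,z) \sqsupset \m{g}(v,z)$ and
then $\m{g}(u,z) \succ_L \m{g}(v,z)$. All left-hand sides are aliens, so \cref{lem:algebra}(1) yields
$\cR_2 \subseteq {\gtrsim}$. Thus $\cR_2 \subseteq {>_L}$.
\end{example}

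\section{Simulating DP Proofs by MSPOs}
\label{sec:simulation}

It remains to treat the branching in step (G). Different instances of a term may belong to different
components, so we attach an interval of components to each term.

Let $\cR$ be nonempty. Write $s \leadsto t$ if $t$ is obtained from $s$ by zero or more replacements of
an $\cR$-redex by an arbitrary term of $\cT$. This \emph{strong approximation} of rewriting
(see~\cite{M01}) is a stable quasi-order closed under contexts. We also use it below marked roots. For
a partition $\seq[k]{\cP}$ and $t \in \cT \setminus \cV$ define
\begin{align*}
\lo(t) &= \max\{i \mid t^\sharp \leadsto w \text{ for an instance $w$ of a left-hand side of } \cP_i\}, \\
\hi(t) &= \max\{i \mid \m{tcap}(t^\sharp) \text{ unifies with a left-hand side of } \cP_i\},
\end{align*}
where $\max\emptyset = 0$.

\begin{lemma}
\label{lem:interval}
The relation $\leadsto$ and the functions $\lo$ and $\hi$ are computable in polynomial time. Moreover,
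\begin{enumerate}
\item $\lo(t) \leqslant \lo(t\sigma) \leqslant \hi(t\sigma) \leqslant \hi(t)$, and
\item $s^\sharp \leadsto t^\sharp$ implies $\lo(s) \geqslant \lo(t)$ and $\hi(s) \geqslant \hi(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use terms with holes, as in the treatment of $\m{tcap}$ in~\cite{TS09}. A \emph{filling} replaces the
holes independently by terms of $\cT$. Put $\m{cap}(x) = x$. For $t = f(\seq{t})$ let
$p = f(\m{cap}(t_1),\dots,\m{cap}(t_n))$. Then $\m{cap}(t)$ is a hole if some filling of $p$ is a redex, and
is $p$ otherwise.

By induction on $t$, the terms $w$ with $t \leadsto w$ are exactly the fillings of $\m{cap}(t)$. Indeed,
steps below the root reach exactly the fillings of $p$. If one of these is a redex, every term is reachable,
and otherwise no root step ever applies. Whether a filling of $p$ is an instance of a given term is a
unification problem, in which the holes are distinct fresh variables and the variables of $p$ are constants.
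This proves the complexity claim.

Let $\rho$ map all variables under consideration to one left-hand side of $\cR$. Then $\m{tcap}(t^\sharp)$ is
$\m{cap}(t^\sharp\rho)$ with fresh variables for the holes. So $\hi(t) = \lo(t\rho)$. Claim~2 and the first two
inequalities of claim~1 now follow from transitivity and stability of $\leadsto$. The last inequality follows
from $t^\sharp\rho \leadsto t^\sharp\sigma\rho$.
\end{proof}

\begin{definition}
Let $\seq[k]{L}$ be layers and let $L_0$ be trivial. We define $\langle \seq[k]{L} \rangle$ as follows. Its
quasi-order $\gtrsim$ is ${\leadsto} \cap \bigcap_i {\gtrsim_i}$. We put $s \sqsupseteq t$ if
\begin{enumerate}[(I)]
\item $\lo(s) > \hi(t)$, or $\lo(s) = \hi(t) = i$ and $s \sqsupseteq_i t$; or
\item $s^\sharp \leadsto t^\sharp$ and $s \sqsupseteq_i t$ for all $i$.
\end{enumerate}
The relation $\sqsupset$ is defined by (I) alone, with $\sqsupset_i$ in place of $\sqsupseteq_i$.
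\end{definition}

\begin{lemma}
\label{lem:graph}
$\langle \seq[k]{L} \rangle$ is a layer, and it is tractable if all $L_i$ are.
\end{lemma}

\begin{proof}
Condition (II) defines a quasi-order. Consider a step from $s$ to $t$ followed by one from $t$ to $u$, each
weak or strict, and not both of type (II). \Cref{lem:interval} gives
\begin{align*}
&\lo(s) \geqslant \hi(t) \geqslant \lo(t) \geqslant \hi(u) && \text{for types (I), (I),} \\
&\lo(s) \geqslant \hi(t) \geqslant \hi(u) && \text{for types (I), (II),} \\
&\lo(s) \geqslant \lo(t) \geqslant \hi(u) && \text{for types (II), (I).}
\end{align*}
If $\lo(s) > \hi(u)$, then $s \sqsupseteq u$ and $s \sqsupset u$. Otherwise all numbers in the relevant line
equal some $i$. Then both steps hold in $L_i$ and compose there. Since $\lo(s) \leqslant \hi(s)$, the relation
$\sqsupset$ is irreflexive. Thus we have an order pair.

Along an infinite $\sqsupset$-sequence $\lo$ does not increase, so from some point on it has a constant value
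$i$. From there the sequence descends in $\sqsupset_i$. This proves (L2). For (L3), a step of type (I) satisfies
$\lo(s\sigma) \geqslant \lo(s) \geqslant \hi(t) \geqslant \hi(t\sigma)$. Either one inequality is strict, or the
index $i$ is unchanged and (L3) for $L_i$ applies. Type (II) and $\gtrsim$ are covered by stability of
$\leadsto$ and (L3) for all $L_i$. In (L4) we obtain $s \sqsupseteq t$ by (II). The second part of (L4) is inherited
from the $L_i$, as $\leadsto$ is closed under contexts. Finally, $\leadsto$, $\lo$ and $\hi$ do not depend on
$\succ$ and are computable in polynomial time. This gives (L1) and tractability.
\end{proof}

We translate a DP proof into a layer by recursion. The proof of the empty set becomes the trivial layer.
Step (G) becomes $\langle \seq[k]{L} \rangle$, where $L_i$ translates the proof of $\cP_i$, or is trivial if $\cP_i$
contains no edge. Any other step becomes $K ; L'$, where $L'$ translates the remaining proof and $K$ is
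\begin{itemize}
\item for (S), the layer of \cref{lem:basic}(2), where $\pi(f)$ consists of the position that $\nu$ selects for
$f^\sharp$, and is empty if there is none;
\item for (R), the reduction triple of the reduction pair; and
\item for (U), the layer $L(W,\cG)$.
\end{itemize}
Let $D$ be the layer of the precedence in which the defined symbols are equivalent and above all other symbols.

\begin{theorem}
\label{thm:main}
Let $\cR$ be a finite TRS, let $L'$ be the translation of a DP proof for $\cR$, and let $L = D ; L'$. Then $>_L$ is
an MSPO with $\cR \subseteq {>_L}$. If the DP proof is tractable, then $s >_L t$ is decidable in time polynomial in
$|s|+|t|$, for fixed $\cR$ and a fixed DP proof.
\end{theorem}

\begin{proof}
By \cref{lem:basic}, \cref{prop:wpolayer} and \cref{lem:graph}, $L$ is a layer, and it is tractable if the DP proof is.
In view of \cref{thm:layer}, only $\cR \subseteq {>_L}$ remains to be shown.

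Let $\succ$ be any strict order with the subterm property. We claim that the translation of a DP proof of $\cP$ satisfies
\begin{enumerate}[(a)]
\item $s \sqsupset t$ for all $s^\sharp \to t^\sharp \in \cP$, and
\item $\ell \gtrsim r$ for all $\ell \to r \in \cR$ with $\ell \succ r$.
\end{enumerate}
We use induction on the DP proof. The claim is clear for the empty set.

In step (G), statement (b) follows from $\ell \leadsto r$ and the induction hypothesis. For
$s^\sharp \to t^\sharp \in \cP_i$ we have $\lo(s) \geqslant i \geqslant \hi(t)$, the second inequality by the condition on
edges. If $\lo(s) = \hi(t)$, then $\cP_i$ contains an edge, and $s \sqsupset_i t$ holds by the induction hypothesis. This
proves (a).

For the other steps it suffices to show that $K$ satisfies (b), orients the removed pairs by $\sqsupset$, and orients the
remaining pairs by $\sqsupseteq$. For (S) this follows from ${\rhd} \subseteq {\succ}$, and for (R) it is assumed. For (U),
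\cref{lem:transfer} treats the pairs and the rules in $\cR_\cG$. For any other rule, $\ell$ is an alien, so $\ell \succ r$
implies $\ell \gtrsim r$ by \cref{lem:algebra}(1). The claim is proved.

Now take ${\succ} = {\succ_L}$ and let $\ell \to r \in \cR$. We show $\ell \succ t$ for all subterms $t$ of $r$, by induction on
$t$. If $\ell \rhd t$, in particular if $t$ is a variable, the subterm property applies. Otherwise $\ell$ is above all
arguments of $t$ by the induction hypothesis, and it suffices to show $\ell \sqsupset t$ in $L$. If the root of $t$ is not
defined, $D$ decreases strictly. If it is defined, then $\ell$ and $t$ are equivalent in $D$, and (a) applies to the dependency
pair $\ell^\sharp \to t^\sharp$. So $\ell \succ r$, and (b) gives $\ell >_L r$.
\end{proof}

The argument does not assume soundness of the four steps. In particular, it justifies usable rules for these WPOs without
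the projection rules $\m{c}(x,y) \to x$ and $\m{c}(x,y) \to y$ of the standard proof.

\section{Power and Limits}
\label{sec:power}

Call an algebra \emph{primitive recursive} if its carrier is $\bN$ and its interpretations are primitive recursive. This
class contains the linear and max/plus algebras of~\cite{SH23a}, including those with negative constants.

\begin{lemma}
\label{lem:fixed}
If $\cA$ is primitive recursive and $\cR_0 \subseteq {\geqslant_\cA}$, then $\m{s}_\cA(c) = c$ for some $c$.
\end{lemma}

\begin{proof}
Let $c_n$ be the value of $\m{s}^n(\m{0})$. This sequence is monotone, since $\m{s}_\cA$ is. If $\m{s}_\cA$ has no fixed point,
the sequence must increase strictly. Then
$\m{a}_\cA(c_n,c_n) \geqslant c_{\mathrm{Ack}(n,n)} \geqslant \mathrm{Ack}(n,n)$. This is impossible, as the left-hand side is
primitive recursive in $n$.
\end{proof}

We first return to the conjecture of~\cite{SH23a}. Let $\cR_3$ extend $\cR_0$ by
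\begin{align*}
x - \m{0} &\to x & \m{0} \div \m{s}(y) &\to \m{0} \\
\m{s}(x) - \m{s}(y) &\to x - y & \m{s}(x) \div \m{s}(y) &\to \m{s}((x-y) \div \m{s}(y))
\end{align*}

\begin{proposition}
\label{prop:conjecture}
The TRS $\cR_3$ has a DP proof consisting of one step (R) with a WPO over a nonnegative max/plus algebra. It is not oriented
by the MSPO of any lexicographic combination of triples given by precedences and by pairs $({\geqslant_\cA},{>_\cA})$ with $\cA$
primitive recursive. This remains so if case 2(b) of \cref{def:spo} compares $\pi(s)$ and $\pi(t)$ for a partial status $\pi$.
\end{proposition}

\begin{proof}
Let $\pi(-) = \pi(\div) = [1]$, and let the other symbols list all their positions from left to right. Interpret each symbol as
the maximum of $0$ and the arguments in its status. Take $\m{a},\div \succ_\m{p} \m{s} \succ_\m{p} {-}$, and treat marked symbols like
their unmarked versions. This WPO acts on $\cR_0$ as a lexicographic path order and satisfies $\m{s}(x) >_\wpo x - y$. It orients all
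rules and dependency pairs strictly.

Suppose that an order of the second kind orients $\cR_3$. Put $\ell = \m{s}(x) \div \m{s}(y)$ and $t = (x-y) \div \m{s}(y)$. In an SPO
comparison every variable on the right occurs on the left. So case~1 gives neither $\ell >_\spo \m{s}(t)$ nor $\ell >_\spo t$, and
both must hold by case~2. For the same reason $\m{s}(x) >_\spo x - y$ fails, which excludes 2(b) for $\ell$ and $t$ under every
status. Hence $\ell^\sharp >_\cA t^\sharp$ for one of the algebras, which also satisfies $\cR_3 \subseteq {\geqslant_\cA}$. Assign to
$x$ the number $c$ of \cref{lem:fixed}, and to $y$ the value of $\m{0}$. Then the value of $x-y$ is at least $c = \m{s}_\cA(c)$. So the
value of $t^\sharp$ is at least that of $\ell^\sharp$, a contradiction.
\end{proof}

Thus the conjecture fails if the class of algebras is kept and the status acts on the lexicographic comparison. The next result
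shows that step (U) adds power, and that layered path orders go further still. Recall that \cref{ex:two} orients $\cR_2$ with one
precedence and one linear algebra.

\begin{proposition}
Consider DP proofs in which all steps (R) and (U) use WPOs over primitive recursive algebras. The TRS $\cR_1$ has no such proof
without (U), and $\cR_2$ has no such proof at all.
\end{proposition}

\begin{proof}
Let $\cQ$ consist of the two, respectively three, dependency pairs with root $\m{g}^\sharp$ on both sides. It is strongly connected,
so (G) neither splits nor discards it. Step (S) does not apply to a set containing $\cQ$. So in a DP proof some WPO orients $\cQ$
weakly and one of its pairs strictly.

Suppose that the first position of $\m{g}^\sharp$ is not regarded. Then terms that differ only there are equivalent in the WPO. With
$G(t) = \m{g}^\sharp(\m{0},t)$, the first two pairs give the cycle
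\[
G(y) \geqslant_\wpo G(\m{s}(y)) \geqslant_\wpo G(\m{s}(\m{s}(y))) \geqslant_\wpo G(y),
\]
and the sides of the third pair are equivalent. No pair would be strict, so the position is regarded. It follows that
$\cR_0 \subseteq {\geqslant_\wpo}$. In (R) this is required. In (U) for $\cR_2$, purity of $\m{g}^\sharp(\m{a}(x,y),z)$ forces
$\m{a} \in \cG$.

Assigning the number $c$ of \cref{lem:fixed} to all variables shows that no pair of $\cQ$ is in $>_\cA$. As one pair is strict,
$\pi(\m{g}^\sharp)$ is nonempty. Suppose that it starts with $1$, and consider
$\m{g}^\sharp(x,\m{s}(\m{s}(y))) \geqslant_\wpo \m{g}^\sharp(\m{s}(x),y)$. Since $x$ can take the value $0$, we have $x \geqslant_\wpo w$
only for $w = x$. This excludes case 2b, and case 2a with the first argument. Hence
$\m{s}(\m{s}(y)) \geqslant_\wpo \m{g}^\sharp(\m{s}(x),y) >_\wpo \m{s}(x)$. Substituting $\m{s}(y)$ for $x$ contradicts irreflexivity. If the
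status starts with $2$, the symmetric argument applies to the first pair.
\end{proof}

Finally, \cref{thm:main} does not extend to all sound proof steps. The \emph{exact} dependency graph has an edge from $s \to t$ to
$u \to v$ if an instance of $t$ rewrites to an instance of $u$. The following construction uses Toyama's rule~\cite{T87}.

\begin{proposition}
There is a finite orthogonal TRS that has a DP proof by (S) and by (G) for the exact dependency graph, but is oriented by no
reduction order decidable in elementary time.
\end{proposition}

\begin{proof}
Let $X \subseteq \bN$ be primitive recursive but not elementary. Write a primitive recursive definition of its characteristic function
$\chi$ as an orthogonal TRS over $\m{0}$ and $\m{s}$. Add the rule $\m{k}(\m{0},\m{s}(\m{0}),x) \to \m{k}(x,x,x)$ for a fresh symbol
$\m{k}$. The result is orthogonal and hence confluent. No term rewrites to both $\m{0}$ and $\m{s}(\m{0})$, so the pair for $\m{k}$ has
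no outgoing edge. Every other pair calls an earlier function or has the form $f^\sharp(\m{s}(x),\vec y) \to f^\sharp(x,\vec y)$. Thus
(G) and (S) complete the proof.

Let $>$ be a reduction order that orients the rules, and put $u = \chi(\m{s}^n(\m{0}))$. If $n \in X$, then $u > \m{s}(\m{0})$. If
$n \notin X$, then $u > \m{0}$, and $u > \m{s}(\m{0})$ would give
$\m{k}(u,u,u) > \m{k}(\m{0},\m{s}(\m{0}),u) > \m{k}(u,u,u)$. So $n \in X$ if and only if $u > \m{s}(\m{0})$.
\end{proof}

\section{Future Work}
\label{sec:future}

Layers turn every tractable DP proof into a reduction order with polynomial-time comparison. Two restrictions of step (U) remain open.

\subparagraph*{Negative constants.}
Interpretations such as $\max\{0,x-1\}$ are admitted in (R) but not in (U). Our construction needs this restriction. Consider
\[
\m{f}(\m{s}(x),y) \to \m{f}(\m{p}(y),\m{p}(y)) \qquad
\m{p}(\m{s}(x)) \to x \qquad
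\m{b} \to \m{s}(\m{0})
\]
With $\cG = \{\m{0},\m{s},\m{p}\}$, the other conditions of (U) are met by $\m{s}_\cA(x) = x+1$, $\m{p}_\cA(x) = \max\{0,x-1\}$,
$\m{p}^\sharp_\cA(x) = 0$ and $\m{f}^\sharp_\cA = \max$. The translation would put the defined symbol $\m{b}$ above every
$\m{s}^n(\m{0})$. Writing $t_n = \m{p}^n(\m{b})$, we would get $t_n > \m{s}(\m{0})$, and so
$\m{f}(t_n,t_n) > \m{f}(\m{s}(\m{0}),t_n) > \m{f}(t_{n+1},t_{n+1})$ for all $n$. We do not know whether another construction gives
polynomial-time reduction orders for all such proofs.

\subparagraph*{Finer usable rules.}
In step (U) the rules of a symbol are either all usable or all unusable. Estimations based on unification can separate them.
A substitution may then turn an alien into an interpreted term, so the proof of \cref{lem:algebra}(2) no longer applies. Lower and
upper approximations like those of \cref{sec:simulation} may help here.

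\end{document}
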